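# Self-Prediction with the Solomonoff Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-AIXI replaces the planning of AIXI by one greedy step against a Bayesian prediction of its own future actions. Its known guarantees assume that the agent belongs to its own hypothesis class. We ask what it does when the self-model is Solomonoff's predictor, for which this assumption is unavailable. We prove two results, both for every universal prior. With a constant exploration rate, the agent can fail almost completely. In a fixed finite-state environment, where repeating one action earns average reward near 1, it earns average reward near 0 with positive probability. With exploration rates staggered within blocks of time, and returns evaluated to the end of the block, the agent is weakly asymptotically optimal in every computable environment, and its value converges in Cesàro mean to that of AIXI. This guarantee needs no assumption that the agent can predict itself.

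## 1 Introduction

AIXI [1] predicts its environment by Solomonoff induction and chooses actions by exhaustive search. Catt et al. [2] proposed to obtain the policy by induction as well. Their agent, Self-AIXI, keeps a mixture $\zeta$ over a class $\mathcal P$ of policies, updates it on its own actions, and acts greedily on the assumption that $\zeta$ will act afterwards. They suggest that a Solomonoff predictor is expressive enough to serve as $\zeta$ [2, Remark 12].

Their convergence proof assumes an off-policy condition and a *grain of truth*: the agent's policy $\pi_S$ must lie in $\mathcal P$. The off-policy condition can fail [3], and Kim and Lee [4] removed it by adding $\varepsilon$-greedy exploration. The grain of truth has been secured by replacing Solomonoff's predictor with one that consults a reflective oracle [5].

This leaves a question about the predictor originally proposed: **does Self-AIXI learn to act well when its self-model is the ordinary Solomonoff predictor?** A simple environment has a simple optimal policy, and the agent might settle on it. However, its actions depend on incomputable probabilities and then become training data, so it might keep surprising itself forever. Our contributions are:

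- For every universal prior, $\varepsilon$-greedy Self-AIXI can lose almost all available reward in one fixed finite-state environment, even if it knows that environment. The grain of truth therefore cannot be dropped from [4].
- For every universal prior, a staggered variant is weakly asymptotically optimal in all computable environments. To our knowledge, this is the first optimality guarantee for a version of Self-AIXI with neither assumption.
- For discount factors below $1/2$, changing the exploration schedule alone suffices.

## 2 Background

### 2.1 General Reinforcement Learning

The actions are $\mathcal A=\{0,\dots,n-1\}$. A percept consists of an observation and a rational reward in $[0,1]$, both from finite sets. Histories are written $h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$, and $\varnothing$ is the empty string. A policy $\pi(a|h)$ and an environment $\mu(e|ha)$ induce a measure $\mu^\pi$. For a fixed rational $\gamma\in(0,1)$,

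$$V^\pi_\mu(h_{<t})=(1-\gamma)\,\mathbb E^\pi_\mu\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,h_{<t}\Big].$$

The action value $Q^\pi_\mu(h,a)$ also fixes the next action, and $V^*_\mu,Q^*_\mu$ are the optimal values. A policy is *weakly asymptotically optimal* in $\mu$ if the time average of $V^*_\mu-V^\pi_\mu$ tends to zero almost surely [6].

### 2.2 Universal Artificial Intelligence

**Definition 1** (Domination). *An environment $\xi$ dominates $\mu$ with weight $w>0$ if $\prod_t\xi(e_t|h_{<t}a_t)\ge w\prod_t\mu(e_t|h_{<t}a_t)$ on every finite history.*

The normalized universal mixture $\xi$ dominates every computable environment, and AIXI is an optimal policy for it. Domination is the only property of $\xi$ that we use.

**Lemma 2** (Standard facts [1, 7]).

1. *Changing the policy or environment changes the expectation of a $[0,1]$-valued function of the next $k$ steps by at most the expected sum of the one-step total variation distances. The expectation may be taken under either process.*
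2. *$V^*_\mu(h_{<t})-V^\pi_\mu(h_{<t})=\mathbb E^\pi_\mu\big[\sum_{i\ge t}\gamma^{i-t}(V^*_\mu(h_{<i})-Q^*_\mu(h_{<i},a_i))\,\big|\,h_{<t}\big]$. The same holds for returns cut off at a fixed time.*
3. *Let $d_t$ be the total variation distance between $\mu(\cdot|h_{<t}a_t)$ and $\xi(\cdot|h_{<t}a_t)$. If $\xi$ dominates $\mu$ with weight $w$, then $\sum_t\mathbb E^\pi_\mu d_t^2\le\ln(1/w)$ for every $\pi$.*

A *semimeasure* is a function $Y\ge0$ on $\mathcal A^*$ with $Y(\varnothing)\le1$ and $\sum_aY(xa)\le Y(x)$. We abbreviate lower semicomputable to l.s.c. The Levin–Schnorr theorem [8] states that a sequence is Martin-Löf random for a computable measure $\lambda$ if and only if $Y/\lambda$ is bounded along it for every l.s.c. semimeasure $Y$.

## 3 Self-prediction with a Universal Prior

**Definition 3** (Solomonoff self-model). *A semipolicy is a function $Z\ge0$ with*

$$Z(\varnothing)\le1,\qquad \sum_aZ(ha)\le Z(h),\qquad Z(hae)=Z(ha).$$

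*It is a universal prior if it is l.s.c. and every l.s.c. semipolicy is at most a constant times $Z$. The associated self-model is*

$$\zeta(a|h)=\frac{Z(ha)}{\sum_bZ(hb)}.$$

This includes the Solomonoff mixture over policies for every universal machine, with Solomonoff's normalization. We fix uniformly computable rational semipolicies $Z_s\uparrow Z$.

**Definition 4** (Self-AIXI with exploration). *At time $t$, the agent $\pi_S$ takes a uniformly random action with probability $\varepsilon_t$. Otherwise it takes a greedy action, one maximizing $Q^\zeta_\xi(h_{<t},\cdot)$, with ties broken by any fixed rule.*

The rate $0$ gives the agent of [2], and a positive constant gives that of [4]. As in the Bellman equations of [2] and in [4], the candidate action is part of the history on which $\zeta$ then conditions.

**Definition 5** (Staggered Self-AIXI). *Epoch $m\ge0$ consists of the times $2^m\le t<2^{m+1}$. It is divided into blocks of length $H_m$, a power of two. At position $j$ of a block, the exploration rate is*

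$$\varepsilon_j=\delta_m^{4^j}.$$

*The truncated agent maximizes $\bar Q^\zeta_\xi$, where a bar means that only rewards in the current block count. The untruncated agent maximizes $Q^\zeta_\xi$.*

*The sequences $H_m$ and $\delta_m\in\mathbb Q\cap(0,1]$ must be computable and satisfy*

$$24nH_m\delta_m\le1\ \text{ for large }m,\qquad 4^{H_m}\ln(1/\delta_m)=o(m).\tag{1}$$

*The standard schedule takes $\delta_m=1/(m+1)$ and the largest power of two $H_m$ with $16^{H_m}\le m+16$.*

**Remark 6** (No planning is added). *Both agents evaluate the single policy $\zeta$ and maximize over a single action.*

## 4 Theoretical Results

This section proves the following for every universal prior:

- Theorem 12: constant exploration can leave Self-AIXI with almost no reward.
- Theorem 16: staggered Self-AIXI satisfies $V^{\pi_S}_\mu\to V^*_\mu$ and $V^{\pi_S}_\xi\to V^*_\xi$ in Cesàro mean, almost surely.

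The lemmas are proved in Appendix A.

### 4.1 Failure under constant exploration

Fix a rational $\delta\in(0,1/100]$, an integer $n\ge\delta^{-8}$, and an integer $L\ge1/\delta$ with $\gamma^L\le\gamma\delta$.

**Definition 7** (The task). *Time is divided into episodes of length $L$. The prize $P$ of an episode is $1$ if its first two actions are both $1$. It is $10\delta$ if the first action is $0$, and $0$ in all other cases. The first step pays $0$, and each later step pays $(1-\delta)P+\delta\,\mathbf 1[a_t=1]$. The observation alphabet is $\{0,1\}$, but the task always shows $0$.*

At the first step we call action $0$ *quitting* and action $1$ *starting*. Starting is best unless the agent expects to slip at the second step.

For $x\in\mathcal A^*$, let $\hat x$ be the history that the actions $x$ produce in the task. For a history $z$ and a rational $c>0$, put

$$N_{z,c}(x)=Z(z\hat x)/c,$$

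approximated from below using $Z_s$. The first lemma says that, after a suitable history, a universal prior must cover any effective response to it with almost no mass to spare.

**Lemma 8** (Imitation). *Let $\Phi$ be an algorithm that reads lower approximations to a function $N$ on $\mathcal A^*$ and lower semicomputes a semimeasure $\Phi(N)$. For every $\eta>0$ there are $z,c$ such that $N=N_{z,c}$ satisfies $N(\varnothing)\le1+\eta$ and $N(x)\ge\Phi(N)(x)$ for all $x\ne\varnothing$.*

Even a little spare mass could eventually control the predictions along the agent's trajectory. We deal with it by letting the desired behavior depend on a parameter that can be increased.

**Definition 9** (Monotone family). *A monotone family consists of probability measures $\pi_\theta$ and semimeasures $Y_\theta$ on action sequences, for $\theta\in(0,1]$, such that for each $x$:*

- *$\theta\mapsto\pi_\theta(x)$ is a left-continuous step function whose finitely many breakpoints and values are rational and computable from $x$;*
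- *$\theta\mapsto Y_\theta(x)$ is nondecreasing and left-continuous, and its values at rational $\theta$ are rational and computable from $(\theta,x)$.*

*Its average is $\lambda=\int_0^1\pi_\theta\,d\theta$.*

Write $[S]$ for the set of infinite sequences with a prefix in $S$.

**Lemma 10** (Every universal prior realizes a member of the family). *For every monotone family and rational $\kappa,\beta\in(0,1)$, there are $z,c,\theta$ and $S\subseteq\mathcal A^*$ with $\pi_\theta[S]\le\beta$ such that*

$$Y_\theta(x)\le N_{z,c}(x)\le Y_\theta(x)+\kappa\lambda(x)$$

*for every nonempty $x$ with no prefix in $S$.*

We now need a family in which the belief $Y_\theta$ makes a greedy agent behave as $\pi_\theta$. In ours, the agent's decisions transmit $\theta$ through its own exploration noise by posterior matching [9, 10].

**Lemma 11** (A self-doubting family). *Let $\varepsilon\in(0,\delta]$ be rational and $\tau=\varepsilon/n$. There is a monotone family with these properties.*

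1. *After each $x$, $\pi_\theta$ takes a designated intended action with probability $1-\varepsilon$ and a uniformly random action otherwise.*
2. *Under $\lambda$, episodes are independent and identically distributed, and starting has probability at most $\delta^2$. Moreover, $\tau\lambda\le Y_\theta\le\lambda$.*
3. *Let $\zeta_\theta(a|x)=Y_\theta(xa)/\sum_bY_\theta(xb)$. In the task, the $Q^{\zeta_\theta}$-value of the intended action exceeds that of every other action by at least $\alpha=\delta\gamma(1-\gamma)$.*

Let $\mu$ emit uniformly random percepts for as long as a hidden fair coin shows heads, and then run the task forever. This finite-state environment depends only on $\gamma$, $\delta$, $n$ and $L$. Playing action $1$ with exploration rate $\varepsilon\le\delta$ almost surely earns average reward at least $(1-1/L)(1-\delta)(1-\varepsilon)^2\ge1-4\delta$.

**Theorem 12** (Constant exploration fails for every universal prior). *For every universal prior $Z$, every $\xi$ dominating $\mu$, and every constant rational exploration rate $\varepsilon\in(0,\delta]$,*

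$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}r_t\le12\delta\qquad\text{with positive }\mu^{\pi_S}\text{-probability}.$$

*Proof.* Choose $K$ with $\gamma^K\le\alpha/8$. Apply Lemma 10 to the family of Lemma 11, with $\kappa=\alpha\tau/(8K)$ and $\beta=\delta\tau^K$, and write $N=N_{z,c}$. Let $\mu_z$ be the deterministic environment that emits the percepts of $z$ and then runs the task. Since $\mu$ dominates $\mu_z$, so does $\xi$, say with weight $w$. It suffices to prove the claim in $\mu_z$.

*The self-model.* Call $x$ safe if no $xy$ with $|y|\le K$ has a prefix in $S$. From an unsafe string, $\pi_\theta$ enters $[S]$ with probability at least $\tau^K$. Hence the event $E$ that all prefixes are safe has $\pi_\theta(E)\ge1-\delta$.

If $x$ is safe, then $Y_\theta\le N\le(1+\kappa/\tau)Y_\theta$ on its extensions by $1$ to $K$ actions. Over those steps, the predictions of $\zeta$ and $\zeta_\theta$ differ by at most $\kappa/\tau$ in total variation. Lemma 2(1) gives

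$$|Q^\zeta_{\mu_z}(z\hat x,a)-Q^{\zeta_\theta}_{\rm task}(\hat x,a)|\le K\kappa/\tau+\gamma^K\le\alpha/4.\tag{2}$$

*The environment model.* Let $1-d(x)$ be the conditional probability that $\xi$ gives to the last percept of $z\hat x$. Domination implies $\sum_td(x_{1:t})\le\ln(1/w)$ on every action sequence. Therefore

$$\mathbb E_{\pi_\theta}\sum_t\sum_{1\le|y|\le K}d(x_{1:t}y)\le K\tau^{-K}\ln(1/w),$$

and the inner sum tends to zero almost surely. By Lemma 2(1), eventually $|Q^\zeta_\xi-Q^\zeta_{\mu_z}|<\alpha/4$ for all actions. By (2) and Lemma 11(3), almost everywhere on $E$ the intended action is eventually the unique greedy action.

There are thus a finite string $x_0$ and a subset of $E\cap[x_0]$ of positive $\pi_\theta$-probability along which $\pi_S$ and $\pi_\theta$ have identical conditionals after $x_0$. Exploration takes the agent to $z\hat x_0$ with positive probability, so this subset has positive probability for $\pi_S$ as well.

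*The reward.* On $E$ we have $N\le(1+\kappa)\lambda$ along the action sequence. Every l.s.c. semimeasure is at most a constant times $N$, because a semipolicy can output the actions of $z$ and then follow it. So the action sequence is Martin-Löf random for $\lambda$ and obeys the law of large numbers. The limiting fraction of episodes that are started is at most $\delta^2$. All other episodes pay at most $11\delta$ per step. ∎

**Remark 13** (Values and probability of failure). *Whenever quitting is greedy in $\mu_z$, we have $V^*_{\mu_z}\ge\gamma-\delta$ and $V^{\pi_S}_{\mu_z}\le13\delta$. Thus the value gap does not shrink with $\varepsilon$. Also, $h\mapsto Z(zh)$ is itself a universal prior. For that prior, with the task as both the true environment and $\xi$, (2) gives failure with probability at least $1-\delta$.*

### 4.2 Optimality under staggered exploration

In the construction above, exploration refutes the agent's self-doubt infinitely often. But those refutations are rarer than the real slips that exploration causes at the second step. Staggering reverses this order of frequencies, and the following property of $\zeta$ then suffices.

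**Lemma 14** (Rare actions are rarely predicted). *Let $F_i(h)\subseteq\mathcal A$ be computable from $(i,h)$, and let $\delta_i\in\mathbb Q\cap(0,1]$ be computable from $i\ge1$. There is a constant $C$ such that, for every $i$ and every history $h_{1:T}$,*

$$\#\{t\le T:\zeta(F_i(h_{<t})|h_{<t})>\delta_i\}\le\frac4{\delta_i}\Big(\#\{t\le T:a_t\in F_i(h_{<t})\}+C+2\ln(i+1)\Big).$$

Within an epoch, write $H=H_m$ and $\delta=\delta_m$. Let $\chi=0$ for the truncated agent and $\chi=1$ for the untruncated agent. Put

$$\Delta(h,a)=\bar V^*_\mu(h)-\bar Q^*_\mu(h,a),\qquad D_j=2^{H-j}\big((H+2)\delta+\chi\gamma^{H-j+1}\big).$$

The agent rarely errs at the last position of a block, so $\zeta$ rarely predicts an error there. The agent then rarely errs one position earlier, and so on.

**Lemma 15** (Backward elimination). *Let $\mu$ be computable and dominated by $\xi$. For staggered Self-AIXI, almost surely, the following hold in all sufficiently late epochs.*

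1. *For each $j$, the action at position $j$ has $\Delta>D_j$ in at most a fraction $2\varepsilon_j$ of the blocks.*
2. *The epoch average of $\sup_\pi|V^\pi_\xi-V^\pi_\mu|$ is at most $\frac1{H(1-\gamma)}+o(1)$.*

**Theorem 16** (Optimality without a grain of truth). *Let $Z$ be any universal prior, and let $\mu$ be any computable environment dominated by $\xi$. With the standard schedule, the truncated staggered agent satisfies, $\mu^{\pi_S}$-almost surely,*

$$\frac1T\sum_{t\le T}\big(V^*_\mu-V^{\pi_S}_\mu\big)(h_{<t})\to0,\qquad\frac1T\sum_{t\le T}\big(V^*_\xi-V^{\pi_S}_\xi\big)(h_{<t})\to0.$$

*If $\gamma<1/2$, the untruncated agent does too.*

*Proof.* Let $g_t=V^*_\mu(h_{<t})-Q^*_\mu(h_{<t},a_t)\in[0,1]$. At position $j$ we have $g_t\le\Delta(h_{<t},a_t)+\gamma^{H-j+1}$. By Lemma 15(1), the average of $g_t$ over a late epoch $m$ is at most

$$\ell_m=2\delta^4+2^H(H+2)\delta+\frac1H\sum_{k=1}^H\big(\gamma^k+\chi(2\gamma)^k\big).$$

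Completing the current epoch at most doubles $T$, so $\limsup_T\frac1T\sum_{t\le T}g_t\le2\limsup_m\ell_m$.

For fixed $k$, the time average of $g_{t+k}-\mathbb E[g_{t+k}|h_{<t}]$ tends to zero almost surely. This is the martingale law of large numbers on each residue class modulo $k+1$. Lemma 2(2) now gives

$$\limsup_T\frac1T\sum_{t\le T}\big(V^*_\mu-V^{\pi_S}_\mu\big)(h_{<t})\le\frac2{1-\gamma}\limsup_m\ell_m.\tag{3}$$

The standard schedule has $H_m\to\infty$ and $2^{H_m}\le(m+16)^{1/4}$. Thus $\ell_m\to0$ if $\chi=0$ or $\gamma<1/2$. The second limit follows from the first and Lemma 15(2). ∎

**Corollary 17** (Periodic schedules). *In either case of Theorem 16, for every $\eta>0$ there is an eventually periodic schedule for which the left side of (3) is almost surely at most $\eta$. The schedule depends only on $\eta$, $\gamma$ and $n$.*

*Proof.* Hold $H_m$ and $\delta_m$ eventually constant. Choose $H$ large and then $\delta$ small in (3). ∎

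## 5 Related work

### 5.1 Universal agents

Leike and Hutter [11] construct particular universal priors that make AIXI misbehave. Meulemans et al. [3] construct a dogmatic self-model that traps Self-AIXI without exploration. Theorem 12 applies to every universal prior and persists under perpetual exploration. Wyeth and Hutter [12] show prediction failures for an embedded agent whose actions are chosen adversarially. Here the agent generates the harmful sequence itself.

| Result | Exploration | Assumes $\pi_S\in\mathcal P$ | Conclusion |
|---|---|---|---|
| Catt et al. [2] | None | Yes | Converges to AIXI under an off-policy condition |
| Kim and Lee [4] | Constant | Yes | Asymptotically near-optimal |
| Theorem 12 | Constant | No | Can lose almost all reward |
| Theorem 16 | Staggered | No | Weakly asymptotically optimal |

Table 1: Results on Self-AIXI.

### 5.2 Prediction outside the hypothesis class

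Lattimore, Hutter and Gavane [13] prove that normalized Solomonoff induction learns computable constraints that are never violated. Bauwens and Kuznetsov [14] give quantitative bounds, and Kusum [15] treats reflective predictors. Lemma 14 follows the idea of [13, 14], allowing percepts and violations.

Hutter and Muchnik [16] distort a universal semimeasure along a random sequence approximated from the left, and Lattimore and Hutter [17] prove non-convergence on some random sequence for every universal mixture. The increasing parameter in Lemma 10 comes from [16]. The percentile update in Lemma 11 comes from feedback coding [9, 10]. Using mistakes of different orders of magnitude recalls Myerson's proper equilibrium [18].

## 6 Discussion, Future Work and Limitations

**What the self-model must learn.** Theorem 16 never shows that $\zeta$ predicts which action the agent takes. It uses only that $\zeta$ learns which actions the agent avoids. Up to a small tolerance, the bad actions in a computable environment form a computable set, however complicated the agent is.

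**Limitations.** Theorem 12 uses a large action set, and for a given prior the probability of failure may be very small. Theorem 16 concerns time averages, and its exploration rates are far too small for practical use. Like other asymptotic guarantees, it does not protect against irreversible mistakes.

**Future work.** We do not know whether truncation is necessary when $\gamma\ge1/2$, or whether some monotone vanishing schedule could replace the staggered one.

## 7 Conclusion

The expressive power of Solomonoff's predictor does not by itself make it an adequate self-model. Under constant exploration, every universal prior admits permanent self-doubt. With staggered exploration and returns evaluated within blocks, every universal prior lets one-step greedy improvement reach the value of planning.

## References

[1] M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.

[2] E. Catt et al. Self-predictive universal AI. *NeurIPS*, 2023.

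[3] A. Meulemans et al. Embedded universal predictive intelligence: a coherent framework for multi-agent learning. arXiv:2511.22226, 2025.

[4] Y. Kim and J. Lee. A model-free universal AI. arXiv:2602.23242, 2026.

[5] C. Wyeth, M. Hutter, J. Leike and J. Taylor. Limit-computable grains of truth for arbitrary computable extensive-form (un)known games. arXiv:2508.16245, 2025.

[6] T. Lattimore and M. Hutter. Asymptotically optimal agents. *ALT*, 2011.

[7] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[8] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 2008.

[9] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 1963.

[10] O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*, 2011.

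[11] J. Leike and M. Hutter. Bad universal priors and notions of optimality. *COLT*, 2015.

[12] C. Wyeth and M. Hutter. Formalizing embeddedness failures in universal artificial intelligence. arXiv:2505.17882, 2025.

[13] T. Lattimore, M. Hutter and V. Gavane. Universal prediction of selected bits. *ALT*, 2011.

[14] B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

[15] D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.

[16] M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 2007.

[17] T. Lattimore and M. Hutter. On Martin-Löf (non-)convergence of Solomonoff's universal mixture. *Theoretical Computer Science*, 2015.

[18] R. Myerson. Refinements of the Nash equilibrium concept. *International Journal of Game Theory*, 1978.

## A Proofs

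### A.1 Proof of Lemma 8

A semipolicy can reuse its full mass after each possible percept. We use this to run $\Phi$ on many branches at once.

Fix a percept $\#$ that the task never emits, and a percept $e_0\ne\#$. Enumerate all pairs $(m_k,c_k)$ of positive rationals, $k\ge1$. For a string $v$ ending in an action, put $z(v,k)=v(\#0)^ke_0$.

Define *sites* and a function $W$ recursively. The one-action string $0$ is a site, and $W(\varnothing)=W(0)=1$. For each site $v$ and each $k\ge1$, set $W(v(\#0)^k)=W(v)$. For nonempty $x$, the string $z(v,k)\hat x$ without its last percept is a site, with $W$-value

$$m_k\,\mathbf 1[W(v)>m_k]\,\Phi(N_{z(v,k),c_k})(x).$$

All other strings ending in an action have value zero, and appending a percept preserves the value. The markers make the parsing unique. The function $W$ is l.s.c. It is a semipolicy, since each copy of $\Phi$ receives at most the mass $W(v)$ available to it.

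Let $R$ be the infimum of $Z(v)/W(v)$ over sites with $W(v)>0$. Universality gives $R>0$. Choose a site with $Z(v)<(1+\eta)RW(v)$. Then choose $k$ with

$$m_k<W(v),\qquad c_k\le Rm_k,\qquad Z(v)\le(1+\eta)c_k.$$

For $z=z(v,k)$ and $c=c_k$, we have $N(\varnothing)\le Z(v)/c\le1+\eta$. For nonempty $x$, the definition of $R$ gives $N(x)\ge Rm_k\Phi(N)(x)/c\ge\Phi(N)(x)$. ∎

### A.2 Proof of Lemma 10

We define $\Phi$ on input $N_s\uparrow N$. Start with $S_0=\emptyset$ and $\theta_0=1/4$. At stage $s\ge0$, put

$$S_{s+1}=S_s\cup\{x:1\le|x|\le s,\ N_s(x)>Y_{\theta_s}(x)+\kappa\lambda(x)\}.$$

Output $X_s(x)=Y_{\theta_i}(x)$, where $i$ is the least index at most $s$ such that $x$ has a prefix in $S_{i+1}$, and $i=s$ if there is none. Extending $x$ can only decrease $i$, so $X_s$ is a semimeasure. It is nondecreasing in $s$. There are two cases.

*Continue if $\lambda[S_{s+1}]\le\beta/4$.* The set $U_{s+1}=\{\theta:\pi_\theta[S_{s+1}]>\beta\}$ is a computable finite union of rational intervals. Its length is at most $1/4$ by Markov's inequality. Choose a rational $\theta_{s+1}\ge\theta_s$ outside $U_{s+1}$ such that $(\theta_s,\theta_{s+1}]\setminus U_{s+1}$ has length at most $2^{-s-3}$. This is possible: the sets $U_s$ increase, so $(0,\theta_s]\setminus U_{s+1}$ has length at most $1/2$, while the complement of $U_{s+1}$ has length at least $3/4$.

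*Otherwise stop.* Consider the prefix-minimal strings of $S_{s+1}$. Choose an action $b$ such that the set $S'$ of those not ending in $b$ has $\lambda[S']>\beta/8$. Output the probability measure $X\ge X_s$ defined by

$$X(\varnothing)=1,\qquad X(xa)=X_s(xa)\ \ (a\ne b),\qquad X(xb)=X(x)-\sum_{a\ne b}X_s(xa).$$

Now apply Lemma 8 with $\eta=\kappa\beta/8$. Suppose that $\Phi$ stops on the resulting $N$. Then $N-X$ is a nonnegative semimeasure of mass at most $\eta$. Each $x\in S'$ was added at some stage $i\le s$, so

$$N(x)>Y_{\theta_i}(x)+\kappa\lambda(x)\ge X(x)+\kappa\lambda(x).$$

Summing over the prefix-free set $S'$ gives $\eta>\kappa\beta/8$, a contradiction.

Thus $\Phi$ never stops. Put $S=\bigcup_sS_s$ and $\theta=\lim_s\theta_s$. Left-continuity gives $\pi_\theta[S_i]=\lim_s\pi_{\theta_s}[S_i]\le\beta$ for each $i$, and hence $\pi_\theta[S]\le\beta$.

If a nonempty $x$ has no prefix in $S$, then $N(x)\ge\lim_sX_s(x)=Y_\theta(x)$. Since $x$ was never added, also $N(x)\le Y_\theta(x)+\kappa\lambda(x)$. ∎

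### A.3 Proof of Lemma 11

**The measures.** Put

$$\sigma=(n-1)\tau,\qquad b_0=\tau,\qquad b_1=4\tau/\delta^3,\qquad I_\phi=(b_\phi,\ b_\phi+1-\delta^2]\quad(\phi=0,1).$$

Since $\tau\le\delta^9$, we have $b_0\le b_1<\delta^2$, so $I_\phi\subset(0,1]$.

Each episode begins in a state $(\phi,u)$, initially $(0,\theta)$. The intended first action is $0$ if $u\in I_\phi$, and $1$ otherwise. Every later intended action is $1$. This defines $\pi_\theta$ and gives property 1.

Let $p_\phi(a|u)$ be the resulting law of the first action. After first action $a$, the next state is $(\phi^a,u^a)$. Here $\phi^a=a$ for $a\in\{0,1\}$, $\phi^a=\phi$ otherwise, and

$$u^a=\frac1{p_a}\int_0^up_\phi(a|u')\,du',\qquad p_a=\int_0^1p_\phi(a|u')\,du'.$$

The numbers $p_a$ do not depend on $\phi$. They satisfy $p_0\ge1/2$ and $p_1=\tau+(1-\varepsilon)\delta^2\in[\delta^2/2,\delta^2]$.

Each map $u\mapsto u^a$ is an increasing piecewise linear bijection of $[0,1]$ with rational data, so $\pi_\theta$ has the form required by Definition 9. For a fixed action string, the chain rule shows that $du/d\theta$ is the product of the factors $p_\phi(a|u)/p_a$ along it. This derivative integrates to $1$. Hence $\lambda$ makes all actions independent. First actions have law $(p_a)$, and later actions equal $1$ with probability $1-\sigma$ and each other action with probability $\tau$.

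The definition of $u^a$ gives

$$u^a=u\ \ (a\ge2),\qquad p_0u^0+p_1u^1=(p_0+p_1)u,\tag{4}$$

$$u\le b_\phi\ \Rightarrow\ u^0\le2\tau u\le b_0,\qquad u\in I_\phi\ \Rightarrow\ u^1\le\frac{b_\phi+\tau}{p_1}\le\frac{4b_\phi}{\delta^2}.\tag{5}$$

**The semimeasures.** Let $k_0=\delta$ and $k_1=1$. Define

$$v_1(u)=4\delta\min(1,u/b_1),\qquad v_0(u)=\begin{cases}4\delta u/b_1&u\le b_0,\\2\delta&u>b_0,\end{cases}$$

$$\psi_\phi(u)=\min\{1,\ \tau+2u+\sigma v_\phi(u)\}.$$

These functions are nondecreasing and left-continuous. By (5),

$$u\in I_\phi\ \Rightarrow\ v_1(u^1)\le4\delta k_\phi.\tag{6}$$

For a state $(\phi,u)$, define weights $G$ for completing a start and $B$ for slipping:

| Position of $u$ | $G$ | $B$ |
|---|---|---|
| Below $I_\phi$ | $\psi_1(u^1)$ | $G$ |
| In $I_\phi$ | $\psi_1(u^1)$ | $\min(1,G+k_\phi)$ |
| Above $I_\phi$ | $1$ | $1$ |

Set $Y_\theta(x)=\lambda(x)y(x)$, with $y(\varnothing)=\psi_0(\theta)$. In an episode with state $(\phi,u)$ and first action $a$, let $y=\psi_{\phi^a}(u^a)$ after every step, with two exceptions when $a=1$:

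- After the first step, $y=(1-\sigma)G+\sigma B$.
- After the second step, $y=G$ if the second action is $1$, and $y=B$ otherwise.

Then $\tau\le y\le1$, which completes property 2. All values are nondecreasing and left-continuous in $\theta$, and are computable rationals at rational $\theta$.

It remains to check the semimeasure inequality. Inside an episode it follows from $G,B\ge\psi_1(u^1)$. At the beginning of an episode it is immediate if $\psi_\phi(u)=1$. Otherwise $u<1/2$, so $u$ is not above $I_\phi$. By (4), it is then enough to show that

$$p_0v_0(u^0)+p_1\big(v_1(u^1)+k_\phi\mathbf 1[u\in I_\phi]\big)\le(p_0+p_1)v_\phi(u).\tag{7}$$

- If $u\le b_\phi$, then by (5) the left side is at most $(4\delta/b_1)(p_0u^0+p_1u^1)$. By (4), this equals the right side.
- If $\phi=0$ and $u\in I_0$, then $v_0(u^0)\le2\delta$, and (6) gives $v_1(u^1)+k_0\le4\delta^2+\delta\le2\delta=v_0(u)$.
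- If $\phi=1$ and $u\in I_1$, the left side is at most $2\delta p_0+(4\delta+1)p_1$. Since $p_1\le\delta^2\le2\delta p_0$, this is at most $4\delta(p_0+p_1)$.

This proves (7).

**The greedy actions.** Under $\zeta_\theta$, the law of future episodes depends only on the next state. Within an episode, each action after the first has its $\lambda$-law, except the second action after a start. That action equals $1$ with probability

$$q=\frac{(1-\sigma)G}{(1-\sigma)G+\sigma B}\le1-\sigma.$$

At any step after the first, choosing $1$ earns the bonus $\delta$, does not lower the prize, and leaves the law of later actions unchanged. Its advantage is at least $(1-\gamma)\delta$.

At the first step, the prize has weight $(1-\delta)(\gamma-\gamma^L)\ge\gamma/2$. Later episodes contribute between $0$ and $\gamma^L\le\gamma\delta$.

If $u\notin I_\phi$, then $q=1-\sigma\ge1-\delta$, and all first actions have the same expected bonuses. Starting wins by at least $(1-11\delta)\gamma/2-\gamma\delta\ge\gamma\delta$.

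If $u\in I_\phi$, then (5) and $n\ge\delta^{-8}$ give $\tau+2u^1\le33\tau/\delta^5\le\delta^2\sigma$. With (6), this yields $G\le5\delta k_\phi\sigma$. Since $B\ge k_\phi$, we get $q\le5\delta$. Quitting has prize $10\delta$ and no smaller expected bonus than any other action. It wins by at least $5\delta\gamma/2-\gamma\delta\ge\gamma\delta$. This proves property 3. ∎

### A.4 Proof of Lemma 14

Fix $i$ and omit it from the notation. Say that $h$ is *flagged* at stage $s$ if

$$\sum_{a\in F(h)}Z_s(ha)>\delta\sum_aZ_s(ha).$$

Let $s^*=s^*(h,s)$ be the last stage at most $s$ at which $h$ is flagged.

We define $W_{h,s}$ on $h$ and its extensions, and $W_{ha,s}$ on $ha$ and its extensions. Put $W_{h,s}(h)=Z_s(h)$ and $W_{ha,s}(ha)=Z_s(ha)$. Let $W_{ha,s}=W_{hae,s}$ from $hae$ onward. From $ha$ onward, let

$$W_{h,s}=\begin{cases}\tfrac12W_{ha,s}&a\in F(h),\\ W_{ha,s}+\tfrac\delta2W_{ha,s^*}&a\notin F(h),\end{cases}$$

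where the last term is omitted if $s^*$ does not exist.

By induction on the length of the extension, these values are computable and nondecreasing in $s$. The flag at stage $s^*$ implies

$$\tfrac\delta2\sum_{a\notin F(h)}Z_{s^*}(ha)\le\tfrac12\sum_{a\in F(h)}Z_s(ha),$$

so $\sum_aW_{h,s}(ha)\le Z_s(h)$. At deeper histories, the semipolicy conditions follow by induction, since nonnegative linear combinations preserve them. Thus $W^i=\lim_sW_{\varnothing,s}$ is an l.s.c. semipolicy, uniformly in $i$.

Let $u$ and $v$ be the counts on the left and right of the lemma. Each prefix counted by $u$ is flagged at all large stages. At least $u-v$ of these prefixes are followed by an action outside $F$. Therefore

$$W^i(h_{1:T})\ge2^{-v}(1+\delta/2)^{u-v}Z(h_{1:T}).$$

Universality gives $\sum_iW^i/(i(i+1))\le e^CZ$ for some $C\ge0$. Hence

$$(u-v)\ln(1+\delta/2)\le v\ln2+C+2\ln(i+1).$$

The claim follows from $\ln(1+\delta/2)\ge\delta/3$. ∎

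### A.5 Proof of Lemma 15

The gap $\Delta$ is computable. For $h$ at position $j$, we can therefore compute a set $F(h)$ with

$$\{a:\Delta(h,a)>D_j\}\subseteq F(h)\subseteq\{a:\Delta(h,a)>D_j-\delta\}.$$

For the history $h$ and action $a$ at position $j$ of a block, put

$$f_j=\mathbf 1[a\in F(h)],\qquad \omega_j=\mathbf 1[\zeta(F(h)|h)>\delta].$$

Let $d_j$ be the total variation distance between $\mu(\cdot|ha)$ and $\xi(\cdot|ha)$.

**One greedy step.** Define

$$X(h,a)=\mathbb E^\zeta_\mu\Big[\sum_{i=j}^Hd_i+\sum_{i=j+1}^H\omega_i\,\Big|\,ha\Big],\qquad X(h)=\sum_aX(h,a).$$

At position $i$, the expected gap of an action drawn from $\zeta$ is at most $D_i+\delta+\omega_i$. Lemma 2(1,2) gives

$$\bar Q^*_\mu(h,a)-\sum_{i>j}\gamma^{i-j}D_i-H\delta-X(h,a)\le\bar Q^\zeta_\xi(h,a)\le\bar Q^*_\mu(h,a)+X(h,a).$$

The greedy action $g$ maximizes $\bar Q^\zeta_\xi$ to within $\chi\gamma^{H-j+1}$. If $g$ is not optimal for $\bar Q^*_\mu$, apply the upper bound to $g$ and the lower bound to an optimal action. In either case,

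$$\Delta(h,g)\le\chi\gamma^{H-j+1}+\sum_{i>j}\gamma^{i-j}D_i+H\delta+X(h)\le D_j-2\delta+X(h),$$

where the last step uses $\sum_{i>j}2^{H-i}=2^{H-j}-1$. Thus $g\notin F(h)$ whenever $X(h)\le\delta$. Writing $\mathbb E$ for $\mathbb E^{\pi_S}_\mu$, we obtain

$$\mathbb E[f_j|h]\le\varepsilon_j+X(h)/\delta.\tag{8}$$

**Change of measure.** Let $\Pi_{j,i}=\prod_{l=j}^{i-1}(n/\varepsilon_l)$ and $\Pi=\Pi_{1,H+1}$. Every action at position $l$ has probability at least $\varepsilon_l/n$ under $\pi_S$. Hence

$$X(h)\le\sum_{i>j}\Pi_{j,i}\,\mathbb E[\omega_i|h]+\Pi\,\mathbb E\Big[\sum_{i\ge j}d_i\,\Big|\,h\Big].\tag{9}$$

**Averaging.** Angle brackets denote averages over the $2^m/H$ blocks of epoch $m$. By (1), the quantities $H$, $1/\delta$, $1/\varepsilon_H$ and $\Pi$ are all $2^{o(m)}$.

For fixed $j$ and $i>j$, each of $f_j-\mathbb E[f_j|h]$ and $\omega_i-\mathbb E[\omega_i|h]$ forms a bounded martingale difference sequence across blocks. By Azuma's inequality and the Borel–Cantelli lemma, all their averages are eventually at most $2^{-m/4}$ in absolute value, almost surely.

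By Lemma 2(3) and Cauchy–Schwarz, $\langle\mathbb E[\sum_{i\ge j}d_i|h]\rangle$ has expectation $O(H2^{-m/2})$. Markov's inequality and Borel–Cantelli show that it too is eventually at most $2^{-m/4}$ for all $j$. This proves part 2, because Lemma 2(1) and the same change of measure give

$$\sup_\pi|V^\pi_\xi(h)-V^\pi_\mu(h)|\le\gamma^{H-j+1}+\Pi\,\mathbb E\Big[\sum_{i\ge j}d_i\,\Big|\,h\Big].$$

Averaging (8) and (9), and absorbing the exponentially small errors, gives

$$\langle f_j\rangle\le\tfrac32\varepsilon_j+\frac1\delta\sum_{i>j}\Pi_{j,i}\langle\omega_i\rangle.\tag{10}$$

Apply Lemma 14 with one index for each pair $(m,j)$, using $F$ at position $j$ of epoch $m$ and the empty set elsewhere. The logarithm of the index is $O(m)$, so for large $m$,

$$\langle\omega_j\rangle\le\frac4\delta\big(\langle f_j\rangle+\varepsilon_j\big).\tag{11}$$

**Backward induction.** Suppose that $\langle f_i\rangle\le2\varepsilon_i$ for all $i>j$, which is vacuous at $j=H$. Then (11) gives $\langle\omega_i\rangle\le12\varepsilon_i/\delta$. Since

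$$\frac{n\,\varepsilon_{l+1}}{\varepsilon_l}=n\varepsilon_l^3\le\delta^7\varepsilon_l,$$

we have $\Pi_{j,i}\varepsilon_i\le\delta^7\varepsilon_j$ for $i>j$. By (10) and (1),

$$\langle f_j\rangle\le\big(\tfrac32+12H\delta^5\big)\varepsilon_j\le2\varepsilon_j.$$

Every action with $\Delta>D_j$ lies in $F$, so part 1 follows. ∎
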